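# Alternating Least Squares with Memory: The Golden Ratio Is the Optimal Order for Rank-One Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a rank-one $n\times n$ matrix from $m\ge Cn$ Gaussian measurements. The expensive part of a half-step of Alternating Least Squares (ALS) is forming its design matrix, that is, evaluating the measurement operator on $n$ test matrices. We ask how many such evaluations an arbitrary algorithm needs to reach accuracy $\varepsilon$. Up to an additive constant, the answer is
$$\frac{\log n}{\log(m/n)}+\log_\varphi\Big(1+\frac{\log(1/\varepsilon)}{\log(m/n)}\Big),\qquad \varphi=\frac{1+\sqrt5}{2}.$$
The second term is attained by a small change to ALS: if the previous design matrix is kept, the method converges from a random start with order $\varphi$. Access to the adjoint operator, as in spectral initialization, removes the first term and leaves the second unchanged.

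## 1 Introduction

### 1.1 Alternating least squares and the cost of a half-step

Let $X_\star=u_\star v_\star^\top\in\mathbb R^{n\times n}$ be an unknown nonzero matrix, observed through
$$y=\mathcal A(X_\star),\qquad \mathcal A(X)=m^{-1/2}\big(\langle A_i,X\rangle_F\big)_{i=1}^m. \tag{1}$$
ALS minimizes $\|y-\mathcal A(uv^\top)\|$ over $u$ and $v$ in turn. Lee and Stöger [1] proved that, for Gaussian $A_i$ and $m\gtrsim n\log^4n$, ALS reaches accuracy $\varepsilon$ from a random start within
$$O\Big(\frac{\log n}{\log\log n}\Big)+O\Big(\frac{\log(1/\varepsilon)}{\log\log n}\Big) \tag{2}$$
iterations. The first term accounts for Phase 1, in which the iterates become correlated with the signal. The second accounts for the linear convergence of Phase 2.

To update $u$, ALS forms the $m\times n$ matrix of the map $x\mapsto\mathcal A(xv^\top)$, which we call the *design matrix of $v$*. This takes $mn^2$ multiplications, whereas a conjugate gradient step for the resulting regression takes $O(mn)$. The design matrix is then discarded. This suggests a question: *how many design matrices does the recovery problem itself require?* In particular, is either phase of (2) unavoidable?

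### 1.2 Our contribution

We answer the question up to an additive constant. Phase 1 is unavoidable, and the first term of (2) has the optimal order when $m\asymp n\log^4n$.

Phase 2 can be shortened exponentially. It suffices to add the previous design matrix to each regression and to discard the coefficients that it receives. The error of the new iterate is then bounded by the *product* of the two previous errors, so the numbers of correct digits grow like the Fibonacci sequence. Gauss–Newton methods spend two design matrices on a quadratically convergent step, which is order $\sqrt2$ per design matrix. Our iteration has order $\varphi\approx1.618$.

Our main result is that no algorithm does better. The lower bound allows arbitrary adaptive test matrices, evaluations of $\mathcal A^*$, and unlimited memory and computation. We also determine how the optimal order changes with the number of test matrices per evaluation.

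## 2 Problem formulation

Unless stated otherwise, the $A_i$ have independent $\mathcal N(0,1)$ entries. We write $\alpha=m/n$. An algorithm receives $y$ and accesses $\mathcal A$ through two kinds of queries.

* A **forward query** submits at most $n$ matrices $Z_i\in\mathbb R^{n\times n}$ and returns all $\mathcal A(Z_i)$.
* An **adjoint query** submits $z\in\mathbb R^m$ and returns $\mathcal A^*(z)$.

Answers are exact. Each query, and the final pair of unit vectors $(\hat u,\hat v)$, may be any measurable function of $y$, the earlier answers and a random seed. The algorithm *reaches accuracy $\varepsilon$* if
$$\max\{\sin\angle(\hat u,u_\star),\ \sin\angle(\hat v,v_\star)\}\le\varepsilon .$$

A design matrix is one forward query, with $Z_i=e_iv^\top$ or $Z_i=ue_i^\top$. Spectral initialization is one adjoint query. A step of gradient descent or of iterative hard thresholding uses one query of each kind.

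In the following algorithm, odd iterates estimate $u_\star$ and even iterates estimate $v_\star$.

> **Algorithm 1 (ALS with memory).** Input: unit vectors $w_{-1},w_0$. For $t=0,1,2,\dots$:
>
> * If $t$ is even, minimize $\|y-\mathcal A(xw_t^\top)-\mathcal A(w_{t-1}z^\top)\|$ over $x\in\mathbb R^n$ and $z\perp w_t$.
> * If $t$ is odd, minimize $\|y-\mathcal A(w_tx^\top)-\mathcal A(zw_{t-1}^\top)\|$ over $x\in\mathbb R^n$ and $z\perp w_t$.
> * Set $w_{t+1}=x/\|x\|$.

Forcing $z=0$ gives ordinary ALS. Every step after the first uses one forward query, since the design matrix of $w_{t-1}$ is already available.

## 3 Main results

The operator $\mathcal A$ has the restricted isometry property (RIP) of order $r$ with constant $\delta$ if $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ whenever $\operatorname{rank}Z\le r$. Let $\theta_t\in[0,\pi/2]$ be the angle between $w_t$ and the line that it estimates. Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers.

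**Theorem 1 (Convergence of ALS with memory).** *Let $n\ge3$, and let $\mathcal A$ be any operator with the RIP of order $8$ and constant $\delta\le1/150$. Fix $w_{-1}$ and draw $w_0$ uniformly from the sphere. Then Algorithm 1 is almost surely well defined. For every $p\in(0,1)$, with probability at least $1-p$ there is an integer*
$$0\le\tau\le\frac{\log(\sqrt n/p)}{\log(1/(9\delta))}\qquad\text{such that}\qquad\tan\theta_{\tau+k}\le(4\delta)^{F_k-1}\quad\text{for all }k\ge0 .$$

Define
$$T_1=\frac{\log n}{\log\alpha},\qquad T_2=\log_\varphi\Big(1+\frac{\log(1/\varepsilon)}{\log\alpha}\Big). \tag{3}$$
For Gaussian measurements one can take $\delta\asymp\alpha^{-1/2}$. So for $m\ge Cn$ and fixed $p$, Algorithm 1 uses at most $(1+O(1/\log\alpha))T_1+T_2+O(1)$ queries.

**Theorem 2 (Optimal number of queries).** *There are absolute constants $C,c>0$ such that the following holds for $n\ge C$, $m\ge Cn$ and $\exp(-e^{cn})\le\varepsilon\le1/2$.*

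*(a) Some algorithm with at most $T_1+T_2+C$ forward queries reaches accuracy $\varepsilon$ with probability at least $0.9$, for each $X_\star$. If $u_\star,v_\star$ are independent $\mathcal N(0,I/n)$ vectors, then every algorithm with at most $T_1+T_2-C$ forward queries does so with probability at most $0.1$.*

*(b) If queries of both kinds are allowed, both statements hold with $T_2$ in place of $T_1+T_2$. The upper bound uses a single adjoint query.*

The upper bounds use Algorithm 1, after a Chebyshev iteration in (a) and after spectral initialization in (b). Thus spectral initialization is worth $T_1\pm O(1)$ design matrices, and further adjoint queries save only $O(1)$. A lower limit on $\varepsilon$ of the stated form is necessary, because $n$ forward queries reveal all of $\mathcal A$.

The golden ratio appears because one query covers half of the $2n-1$ degrees of freedom. Let $\varphi_j>1$ solve $x^j=x^{j-1}+1$, so that $\varphi_1=2$, $\varphi_2=\varphi$ and $\varphi_3\approx1.466$.

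**Theorem 3 (Other query sizes).** *Fix $\omega>0$, allow $\lfloor\omega n\rfloor$ test matrices per forward query, and put $j=\lceil2/\omega\rceil$. Then the lower bound of Theorem 2(b) holds with $\varphi_j$ in place of $\varphi$. If $2/\omega$ is not an integer, so does the upper bound. The constants depend only on $\omega$.*

For example, raising the size of a query from $n$ to $1.99n$ saves only $O(1)$ queries.

## 4 Related work and discussion

**Alternating least squares.** Linear convergence from a spectral start is due to Jain, Netrapalli and Sanghavi [2]. Random starts were analyzed in [1] and, for a related model with fresh samples at each step, by Chandrasekher, Lou and Pananjady [3]. These results concern particular algorithms.

**Gauss–Newton methods.** The regression in Algorithm 1 is the tangent-space regression used in RISRO [4], GNMR [5] and the Riemannian Gauss–Newton method. Wu, Cai, Xu and Yang [6] recently proved quadratic convergence of the last of these from a spectral start, with a sample size linear in the rank. These methods apply at every rank, and they renew both factors at each step. In rank one, renewing a single factor multiplies the number of design matrices by $\log\sqrt2/\log\varphi\approx0.72$ at high accuracy.

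**Optimal orders.** The orders $\varphi_j$ are familiar from secant methods, and cyclic renewal of the columns of a Jacobian goes back at least to Polak [7]. The upper bound in Theorem 3 is an application of that idea. Classical optimality results for root finding [8], and the $\log\log(1/\varepsilon)$ lower bound for second-order optimization [9], choose a worst-case function from a class of smooth functions. They do not apply to a bilinear system with Gaussian coefficients. We know of no earlier determination of the order $\varphi$ for matrix sensing.

**Lower bounds for spiked matrices.** Simchowitz, El Alaoui and Recht [10] proved logarithmic lower bounds for finding a spike with matrix–vector products. Kacham and Woodruff [11] treated rounds of general linear measurements. Our Phase 1 lower bound adapts the truncated-likelihood scheme of [10]. The Phase 2 lower bound needs a different argument, because the effective noise in our problem shrinks at a rate that the algorithm influences.

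**Other tools.** The escape argument in Theorem 1 uses invariant cones, as in the stable manifold theorem. Bounding the thickness of the set of slow starting points is an idea of Jin et al. [12]. Brownian interpolation of adaptive Gaussian queries is also used in [13].

## 5 Proof ideas

### 5.1 Notation

For a subspace $S$, we write $P_S$ for the orthogonal projection onto $S$ and $P_S^\perp=\mathrm{Id}-P_S$. The constants $C,c>0$ may change from line to line. They depend only on $\omega$, and $\omega=1$ outside Theorem 3.

All our algorithms produce the same directions when $y$ is rescaled, so in the upper bounds we assume $\|u_\star\|=\|v_\star\|=1$. Put $w_t^\star=v_\star$ for even $t$ and $w_t^\star=u_\star$ for odd $t$, and let $x_t=\langle w_t,w_t^\star\rangle$.

### 5.2 First-order conditions

For unit vectors $u,v$, let $P$ be the projection onto $\{xv^\top+uz^\top:x,z\in\mathbb R^n\}$. Let $Z$ minimize $\|y-\mathcal A(Z)\|$ over this space, and put $\Delta(u,v)=Z-PX_\star$. With $\mathcal E=\mathcal A^*\mathcal A-\mathrm{Id}$, the normal equations read
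$$\Delta(u,v)=P\,\mathcal E(X_\star-Z). \tag{4}$$
Moreover,
$$X_\star-PX_\star=(I-uu^\top)X_\star(I-vv^\top). \tag{5}$$
The vector $x$ in Algorithm 1 equals $Zv$ at even steps and $Z^\top u$ at odd steps. Call it $\hat w_{t+1}$. By (5),
$$\hat w_{t+1}=x_tw^\star_{t+1}+R_t, \tag{6}$$
where $R_t=\Delta(w_{t-1},w_t)w_t$ for even $t$ and $R_t=\Delta(w_t,w_{t-1})^\top w_t$ for odd $t$. The Frobenius norm of (5) is a product of two sines, and this is the source of the Fibonacci recursion.

### 5.3 Why no algorithm is faster

Here is the intuition for the lower bound. Suppose that $\mathcal A$ is known on a subspace $S_t$. The unknown part $\mathcal A(P_{S_t}^\perp X_\star)$ of $y$ acts as noise of size $\nu_t=\operatorname{dist}(X_\star,S_t)$. It leaves an uncertainty $e_t\approx\nu_t/\sqrt\alpha$ in the factors, spread over about $2n$ tangent directions.

The next query covers only $n$ of these directions. The others are covered only by older queries, which were aimed with an error of at least $e_{t-1}$. Hence $\nu_{t+1}\gtrsim e_te_{t-1}$. Section 7 makes this argument rigorous.

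## 6 Proof of Theorem 1

### 6.1 Consequences of restricted isometry

**Lemma 1** ([14, Theorem 2.3]; for this form see [6, Lemma 3.3]). *For each $r$ there is $C_r$ such that, if $\alpha>C_r^2$, the Gaussian operator has the RIP of order $r$ with $\delta=C_r\alpha^{-1/2}$ with probability at least $1-e^{-n}$.*

By polarization, the RIP of order $8$ implies
$$|\langle\mathcal E(M),N\rangle|\le\delta\|M\|_F\|N\|_F\qquad\text{if }\operatorname{rank}M,\ \operatorname{rank}N\le4. \tag{7}$$
The remaining lemmas of the paper are proved in the appendix.

**Lemma 2.** *Under the hypothesis of Theorem 1, all unit vectors $u,v,u',v'$ satisfy*
$$\|\Delta(u,v)\|_F\le2\delta\sin\angle(u,u_\star)\sin\angle(v,v_\star),$$
$$\|\Delta(u,v)-\Delta(u',v')\|_F\le4\delta(\|u-u'\|+\|v-v'\|).$$

### 6.2 Phase 1: Leaving the equator

Let $\tau$ be the first $t\ge0$ with $|x_t|>4\delta$.

**Proposition 1.** *Almost surely, no division by zero occurs up to time $\tau$. Moreover, $\mathbb P(\tau>T)\le\sqrt n\,(9\delta)^{T+1}$ for all integers $T\ge0$.*

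*Proof.* Write $w_0=x_0v_\star+(1-x_0^2)^{1/2}e$ with $e\perp v_\star$, and condition on $e$. The density of $x_0$ is at most $\sqrt n$. Consider two runs with this $e$ and with $x_0\ne x_0'$. Suppose that both are defined up to time $T$ and that $|x_t|,|x_t'|\le4\delta$ for $0\le t\le T$.

Put $a_t=|x_t-x_t'|$ and $d_t=\|w_t-w_t'\|$. We claim that
$$\max(d_t,d_{t-1})\le2a_t\quad(t\le T),\qquad a_{t+1}\ge\frac{a_t}{9\delta}\quad(t<T). \tag{8}$$
The first inequality holds at $t=0$, since $d_{-1}=0$ and $|x_0|,|x_0'|\le4\delta$. Assume that it holds at $t$. Lemma 2 gives $\|R_t-R_t'\|\le4\delta(d_t+d_{t-1})+2\delta d_t\le20\delta a_t$. So $D=\hat w_{t+1}-\hat w'_{t+1}$ satisfies
$$\|D-(x_t-x_t')w_{t+1}^\star\|\le20\delta a_t. \tag{9}$$

Let $t<T$, and let $s,s'\le6\delta$ be the norms of $\hat w_{t+1},\hat w_{t+1}'$. Then
$$|s-s'|\le\max\big(|\langle D,w_{t+1}\rangle|,|\langle D,w'_{t+1}\rangle|\big)\le24\delta a_t .$$
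Hence $s(w_{t+1}-w_{t+1}')=D-(s-s')w'_{t+1}$ is within $44\delta a_t\le a_t/3$ of $(x_t-x'_t)w^\star_{t+1}$. This gives $sa_{t+1}\ge2a_t/3$ and $sd_{t+1}\le4a_t/3$, and (8) follows by induction.

Since $a_T\le8\delta$, we obtain $a_0\le(9\delta)^{T+1}$. This bounds the diameter of the set of such $x_0$, and hence its probability. Finally, (9) at $t=T$ shows that $D\ne0$. So at most one such $x_0$ leads to $\hat w_{T+1}=0$. ∎

### 6.3 Phase 2: Fibonacci convergence

**Proposition 2.** *If $|x_\tau|>4\delta$, then all later iterates are defined, and $\tan\theta_{\tau+k}\le(4\delta)^{F_k-1}$ for $k\ge0$.*

*Proof.* Suppose that $\cos\theta_t>4\delta$. Lemma 2 gives $\|R_t\|\le\frac12\cos\theta_t$. By (6), $\hat w_{t+1}\neq0$ and
$$\tan\theta_{t+1}\le4\delta\tan\theta_t\sin\theta_{t-1}\le1 .$$
In particular, $\cos\theta_{t+1}>4\delta$. The numbers $z_t=4\delta\tan\theta_t$ therefore satisfy $z_\tau\le1$, $z_{\tau+1}\le4\delta$ and $z_{t+1}\le z_tz_{t-1}$ for $t>\tau$. Thus $z_{\tau+k}\le(4\delta)^{F_k}$. ∎

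Theorem 1 follows from Proposition 2 and from Proposition 1 with $T=\lfloor\log(\sqrt n/p)/\log(1/(9\delta))\rfloor$.

## 7 Proof of Theorems 2 and 3

### 7.1 Conditional laws and concentration inequalities

For the lower bounds, let $u_\star,v_\star$ be independent $\mathcal N(0,I/n)$ vectors. We condition on the seed, so that the algorithm is deterministic. We use the following notation.

* $H_t$ consists of $y$ and the first $t$ answers.
* $S_t$ is the span of the test matrices in the first $t$ queries, and $P_t=P_{S_t}$.
* $W_t\subset\mathbb R^m$ is the span of the vectors in the adjoint queries among them, and $Q_t=P_{W_t}^\perp$.

Both $S_{t+1}$ and $W_{t+1}$ are determined by $H_t$. Define
$$\nu_t(X)=\|P_t^\perp X\|_F,\qquad\rho_t(X)=Q_t\big(y-\mathcal A(P_tX)\big),$$
and abbreviate $\nu_t=\nu_t(X_\star)$ and $\rho_t=\rho_t(X_\star)$. Let $f_t(X)$ be the density of $\mathcal N(0,\nu_t(X)^2I/m)$ on $W_t^\perp$, evaluated at $\rho_t(X)$.

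Define $\eta\in(0,1/5]$ by
$$(j-1)\omega=2-10\eta. \tag{10}$$
In Theorem 2 we have $j=2$ and $\eta=1/10$. We consider only times $t\le c_0n$, where $c_0$ is so small that $t\le\eta n/10$ and $\dim S_t+n\le\eta n^2/8$. A *level* is a deterministic number in $[\exp(-e^{m/2}),1]$. Lemmas 3–6 also hold with the two factors interchanged.

**Lemma 3.** *Almost surely $\nu_t>0$. Given $(v_\star,H_t)$, the vector $u_\star$ lies in the affine space*
$$U_t=\{u:(I-Q_t)(y-\mathcal A(uv_\star^\top))=0\},$$
*which has codimension at most $t$. Its density there is proportional to $e^{-n\|u\|^2/2}f_t(uv_\star^\top)$.*

*If all queries are forward, the law of $H_t$ given $X_\star$ has density $\Lambda_t=f_t(X_\star)/f_0(X_\star)$ with respect to the reference law in which $y\sim\mathcal N(0,\|X_\star\|_F^2I/m)$ is independent of $\mathcal A$.*

**Lemma 4.** *On an extended probability space there is a standard Brownian motion $B$ in $\mathbb R^m$, independent of $(u_\star,v_\star)$, such that*
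$$\sqrt m\,\rho_t=\nu_t^2\,Q_tB(\nu_t^{-2})\qquad\text{for all }t. \tag{11}$$
*Fix $t$ and a level $\ell$. Outside an event of probability $e^{-cn}$, we have $\|u_\star\|,\|v_\star\|\in[0.9,1.1]$, and $\nu_t\ge\ell$ implies*
$$\|\rho_t\|\le6\nu_t,\qquad\max_i\|Q_t\mathcal A(P_t(e_iv_\star^\top))\|\le10. \tag{12}$$

Call a Borel set $E\subset\mathbb R^n$ **$\sigma$-thin** if
$$\mathbb P(a+\sigma g\in E)\le e^{-\eta n/500}$$
whenever $a\in\mathbb R^n$ and $g$ is a standard Gaussian vector on a subspace of codimension at most $\eta n/10$. The next lemma expresses the uncertainty described in Section 5.3.

**Lemma 5.** *There is $c_1>0$ with the following property. Let $\ell$ be a level, let $\sigma=c_1\ell/\sqrt m$, and let $E$ be a $\sigma$-thin set determined by $(v_\star,H_t)$. Then*
$$\mathbb P(\nu_t\ge\ell,\ u_\star\in E)\le e^{-cn}.$$

We apply it to two kinds of sets.

**Lemma 6.** *The following sets are $\sigma$-thin.*

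*(i) The set $\{u:\|Lu\|\le\lambda\sigma\sqrt{\eta n}\}$, where the linear map $L$ has at least $4\eta n$ singular values of size at least $\lambda>0$.*

*(ii) The set of $u$ for which $z\mapsto P_S^\perp(uz^\top)$ has at least $\eta n$ singular values below $\sigma\sqrt n/5$, where $S$ is a subspace of dimension at most $\eta n^2/8$.*

### 7.2 Phase 1: The overlap grows by a factor of at most about $\sqrt\alpha$

Let $\gamma=\sqrt{m/(n-2)}\ge2$ and $t_1=\lfloor\log(\sqrt n/256)/\log\gamma\rfloor$. Then $T_1-C\le t_1\le T_1$.

**Proposition 3.** *If $\omega=1$ and all queries are forward, then $\|P_{t_1}X_\star\|_F\le\frac12\|X_\star\|_F$ with probability at least $0.97$.*

*Proof.* Condition on the norms of $u_\star,v_\star$ and rescale, so that both are uniform on the unit sphere. Put $q_t=\|P_tX_\star\|_F$, and define
$$b_0=0,\qquad b_{t+1}=\gamma b_t(1+b_t^2)+32(t+1)/\sqrt n .$$
We have $b_t\le128\gamma^t/\sqrt n\le1/2$ for $t\le t_1$. This follows by induction, since the bounds for $s<t$ give $\prod_{s<t}(1+b_s^2)\le2$, and $\sum_{s\ge1}s\gamma^{-s}\le2$.

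Fix $t<t_1$, and put $\beta=b_t(1+b_t^2)\le1$ and $x=30(t+1)$. If $q_t\le b_t$, then $h=\nu_t^{-2}$ lies in $[1,1+\beta^2]$. Consider the martingale $N(s)=\|B(s)\|^2-ms$. By (11),
$$2\log\Lambda_t=m\log h+N(1)-\frac{N(h)}h\le m\beta^2+\beta^2|N(1)|+\sup_{1\le s\le1+\beta^2}|N(s)-N(1)| .$$
Since $\mathbb EN(s)^2=2ms^2$, Doob's inequality bounds the $L^2$ norm of the sum of the last two terms by $(\sqrt2+2\sqrt6)\beta\sqrt m$. So outside an event of probability $10/x^2$, the inequality $q_t\le b_t$ implies
$$\Lambda_t\le\exp\big(m\beta^2/2+x\beta\sqrt m\big). \tag{13}$$

Under the reference law, $S_{t+1}$ is independent of $(u_\star,v_\star)$. The map $(u,v)\mapsto uv^\top$ is a local isometry on the Riemannian product of two unit spheres. Hence, given $S_{t+1}$, the function $q_{t+1}$ is $1$-Lipschitz. Its second moment is $\dim S_{t+1}/n^2\le(t+1)/n$.

This manifold has Ricci curvature $n-2$. A $1$-Lipschitz function on it therefore exceeds its mean by $r$ with probability at most $e^{-(n-2)r^2/2}$ [15, Section 2.3]. Taking $r=(\beta\sqrt m+x)/\sqrt{n-2}$ shows that $\{q_{t+1}>b_{t+1}\}$ has reference probability at most $e^{-(\beta\sqrt m+x)^2/2}$.

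Changing measure on the event (13), we obtain
$$\mathbb P(q_t\le b_t,\ q_{t+1}>b_{t+1})\le10/x^2+e^{-x^2/2}.$$
The sum over $t$ is less than $0.03$. ∎

### 7.3 Phase 2: The reverse Fibonacci inequality

**Proposition 4.** *Let $t\ge j-1$, let $\ell,\ell'$ be levels, and let $\hat u$ be a unit vector determined by $H_t$. Then*
$$\mathbb P\big(\nu_{t-j+1}\ge\ell',\ \nu_t\ge\ell,\ \nu_{t+1}<\alpha^{-2}\ell\ell'\big)\le4e^{-cn}, \tag{14}$$
$$\mathbb P\big(\nu_t\ge\ell,\ \sin\angle(\hat u,u_\star)<\alpha^{-2}\ell\big)\le2e^{-cn}. \tag{15}$$

*Proof.* Put $s=t-j+1$, $S=S_{s+1}$ and $\lambda=c_1\ell'/(5\sqrt\alpha)$. For (14), we work on the event $\{\nu_s\ge\ell',\ \nu_t\ge\ell\}$.

*Step 1: The old queries miss most tangent directions.* The space $S'=S+\{xv_\star^\top:x\in\mathbb R^n\}$ is determined by $(v_\star,H_s)$. Apply Lemma 5 at time $s$ to the set in Lemma 6(ii). Outside probability $e^{-cn}$, there is a subspace $\mathcal Z$ of dimension at least $(1-\eta)n$ such that
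$$\|P_S^\perp(xv_\star^\top+u_\star z^\top)\|_F\ge\|P_{S'}^\perp(u_\star z^\top)\|_F\ge\lambda\|z\|\qquad(x\in\mathbb R^n,\ z\in\mathcal Z).$$
Interchanging the factors gives a corresponding subspace $\mathcal X$. Therefore
$$\|P_S^\perp(xv_\star^\top+u_\star z^\top)\|_F\ge\lambda\max(\|x\|,\|z\|)\qquad(x\in\mathcal X,\ z\in\mathcal Z). \tag{16}$$

*Step 2: The recent queries cannot repair both sides.* Let $Lx=P_{t+1}^\perp(xv_\star^\top)$ and $Rz=P_{t+1}^\perp(u_\star z^\top)$. We claim that $L$ or $R$ has at least $4\eta n$ singular values of size at least $\lambda/2$.

Suppose not. Then $L$ and $R$ have norm less than $\lambda/2$ on subspaces $\mathcal X'\subset\mathcal X$ and $\mathcal Z'\subset\mathcal Z$ respectively, each of dimension greater than $(1-5\eta)n$. By (10),
$$\dim(\mathcal X'\times\mathcal Z')>(j-1)\omega n\ge\dim S_{t+1}-\dim S .$$
So some nonzero $(x,z)\in\mathcal X'\times\mathcal Z'$ makes $P_S^\perp(xv_\star^\top+u_\star z^\top)$ orthogonal to $S_{t+1}$. This matrix then equals $Lx+Rz$, whose norm is less than $\lambda\max(\|x\|,\|z\|)$. This contradicts (16).

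*Step 3: The remaining uncertainty is visible in those directions.* The map $L$ is determined by $(v_\star,H_t)$. Let $\sigma=c_1\ell/\sqrt m$. If $L$ has the singular values described in Step 2, let $E=\{u:\|Lu\|_F\le\frac12\lambda\sigma\sqrt{\eta n}\}$. Otherwise let $E$ be empty. By Lemma 6(i), $E$ is $\sigma$-thin.

Apply Lemma 5 to $E$, and argue in the same way for $R$. Since $\nu_{t+1}=\|Lu_\star\|_F=\|Rv_\star\|_F$, we get, outside a further event of probability $2e^{-cn}$,
$$\nu_{t+1}\ge\tfrac12\lambda\sigma\sqrt{\eta n}=\frac{c_1^2\sqrt\eta}{10\alpha}\,\ell\ell'\ge\alpha^{-2}\ell\ell' .$$
The last inequality uses $\alpha\ge C$. This proves (14).

For (15), apply Lemmas 5 and 6(i) to $L=I-\hat u\hat u^\top$ with $\lambda=1$, and use $\|u_\star\|\le1.1$. ∎

### 7.4 Finishing the proofs

**Lower bounds.** Prepend $j-1$ empty queries to the algorithm, and let $T$ be the new total. This only changes $C$. The restriction on $\varepsilon$ ensures that all times below are at most $c_0n$.

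For Theorem 2(a), put $t_0=\max(1,t_1)$. If $T<t_0$, append a query of $\hat u\hat v^\top$. Accuracy $1/2$ would imply $\|P_{t_1}X_\star\|_F\ge\frac34\|X_\star\|_F$, which has probability at most $0.03$ by Proposition 3. For Theorems 2(b) and 3, put $t_0=j-1$.

In every case we may now assume $T\ge t_0$. With probability at least $0.96$ we have $\nu_t\ge1/2$ for all $t\le t_0$. For $t\ge t_0-j+1$, define
$$g_t=3\varphi_j^{\,t-t_0+j-1},\qquad\ell_t=\alpha^{2-g_t}\le1/2 .$$
Then $g_{t+1}=g_t+g_{t-j+1}$, and so $\ell_{t+1}=\alpha^{-2}\ell_t\ell_{t-j+1}$.

Put $\mu=\log(1/\varepsilon)/\log\alpha$, and suppose that
$$T\le t_0+\log_{\varphi_j}(1+\mu)-(j-1)-\log_{\varphi_j}5 .$$
Then $3\le g_T\le3(1+\mu)/5$, which forces $\mu\ge4$ and $g_T<\mu$. In particular, $\ell_t\ge\varepsilon$ for $t\le T$, so these numbers are levels.

Apply (14) for $t=t_0,\dots,T-1$, and then apply (15). With probability at least $0.96-(4T+2)e^{-cn}\ge0.9$,
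$$\sin\angle(\hat u,u_\star)\ge\alpha^{-g_T}>\varepsilon .$$
This proves all three lower bounds.

**Upper bounds.** Assume the RIP of Lemma 1. By (7), $\|\mathcal A^*(y)-X_\star\|_{\rm op}\le\delta$. So the best rank-one approximation $X_0$ of $\mathcal A^*(y)$, which costs one adjoint query, satisfies $\|X_0-X_\star\|_{\rm op}\le2\delta$. Its singular vectors form angles of sine at most $2\delta$ with $u_\star$ and $v_\star$. Without adjoint queries we use the following lemma.

**Lemma 7.** *With probability at least $0.95$, at most $T_1+C$ forward queries produce a unit vector $w$ with $|\langle w,v_\star\rangle|\ge1/2$.*

In either case, start Algorithm 1 with $w_0$ equal to the resulting estimate of $v_\star$. Proposition 2 is deterministic and applies with $\tau=0$. Since $4\delta\le\alpha^{-1/4}$ and $F_k\ge\varphi^{k-2}$ for $k\ge1$, a further $T_2+C$ queries suffice. This proves Theorem 2. The last lemma completes Theorem 3.

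**Lemma 8.** *Suppose that $j\omega>2$ and that the RIP of order $\max(8,2j+2)$ holds with $\delta\le C\alpha^{-1/2}$. Starting from $X_0$, accuracy $\varepsilon$ can be reached with at most $\log_{\varphi_j}(1+\mu)+C$ forward queries.* ∎

## 8 Discussion

The two phases found in [1] have different origins. Phase 1 is forced on every method that sees the measurements only through design matrices. The linear rate of Phase 2 comes from discarding these matrices, and keeping one of them already gives the optimal order.

Our results concern noiseless, square, rank-one problems in exact arithmetic. We have not optimized the constants or run numerical experiments. For higher rank, we do not know the optimal order per design matrix. It would also be interesting to know whether the golden ratio remains optimal for the structured measurements of blind deconvolution.

## Appendix A: Proofs of the lemmas for the lower bounds

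Given $X_\star$, the history consists of adaptively chosen linear observations of a Gaussian operator. Conditioning on them one at a time gives the following standard fact.

**(G)** Given $(u_\star,v_\star,H_t)$, the block $Q_t\mathcal AP_t^\perp$ has the law of a block of independent $\mathcal N(0,1/m)$ entries, conditioned only on mapping $X_\star$ to $\rho_t$. In particular, its restriction to the orthogonal complement of $\tilde S_t=S_t+\mathbb RX_\star$ is an unconditioned Gaussian block.

### A.1 Proof of Lemma 3

We use induction on $t$, for both factors together. The case $t=0$ is Bayes' formula.

*Nondegeneracy.* Call $v$ exceptional if $\{x:xv^\top\in S_{t+1}\}$ has dimension at least $n/2$. If there are $k$ linearly independent exceptional vectors, then $\dim S_{t+1}\ge kn/2$. So all exceptional vectors lie in a subspace of dimension at most $n/20$, determined by $H_t$.

By induction, given $(u_\star,H_t)$, the vector $v_\star$ has a density on an affine space of dimension at least $0.98n$. It is therefore almost surely not exceptional. The kernel of $x\mapsto P_{t+1}^\perp(xv_\star^\top)$ then has dimension less than $n/2<\dim U_t$. Hence $\nu_{t+1}>0$ almost surely.

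*Forward query.* The new information is the restriction $G$ of $Q_t\mathcal A$ to $S_{t+1}\cap S_t^\perp$. Let $\phi$ be its unconditioned Gaussian density. By (G), its conditional density is $\phi(G)f_{t+1}(X_\star)/f_t(X_\star)$. Bayes' formula gives the induction step. If all queries are forward, multiplying these ratios gives $\Lambda_t$.

*Adjoint query.* We may assume that $z$ is a unit vector orthogonal to $W_t$. The new information is $G=P_t^\perp\mathcal A^*(z)$. Fix $(v_\star,H_t)$, and define on $U_t\times S_t^\perp$ the function
$$\Psi(u,G)=\langle G,uv_\star^\top\rangle-\langle z,\rho_t(uv_\star^\top)\rangle ,$$
which is affine in each argument. Given $u_\star=u$, fact (G) says that $G$ is Gaussian conditioned on $\Psi=0$. Its surface density on this hyperplane is
$$\frac{\phi(G)}{\|\nabla_G\Psi\|}\cdot\frac{f_{t+1}(uv_\star^\top)}{f_t(uv_\star^\top)},$$
where $\phi$ again denotes the unconditioned density.

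Almost surely $\nabla_u\Psi\ne0$. Indeed, since $v_\star$ is not exceptional, some direction $x$ of $U_t$ has $xv_\star^\top\notin\tilde S_t$. The derivative of $\Psi$ in that direction is $\langle z,\mathcal A(xv_\star^\top)\rangle$, which is Gaussian with positive conditional variance by (G).

By the coarea formula, the joint law of $(u_\star,G)$ has surface density proportional to
$$e^{-n\|u\|^2/2}f_{t+1}(uv_\star^\top)\,\phi(G)/\|\nabla\Psi\|$$
on $\{\Psi=0\}$. Disintegrating with respect to $G$ replaces the denominator by $\|\nabla_u\Psi\|$, which does not depend on $u$. The fiber is $U_{t+1}$, and the claim follows. ∎

### A.2 Proof of Lemma 4

Condition on $(u_\star,v_\star)$. Consider matrices $Z_t\in\tilde S_t$ such that $Z_0$ is fixed, $Z_{t+1}$ is determined by $H_t$, and $D_t=Z_{t+1}-Z_t$ is orthogonal to $\tilde S_t$.

By (G), $\sqrt mQ_t\mathcal A(D_t)$ is conditionally $\mathcal N(0,\|D_t\|_F^2Q_t)$. Add to it a conditionally independent $\mathcal N(0,\|D_t\|_F^2(I-Q_t))$ vector. Starting from $\sqrt m\mathcal A(Z_0)$, these increments form a walk with isotropic Gaussian steps whose variances are determined by the past. Joining the origin and the successive positions by independent Brownian bridges, and continuing independently afterwards, gives a standard Brownian motion $B$. Since $Q_tQ_s=Q_t$ for $s\le t$,
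$$\sqrt m\,Q_t\mathcal A(Z_t)=Q_tB(\|Z_t\|_F^2). \tag{17}$$

The choice $Z_t=P_t^\perp X_\star/\nu_t^2$ is admissible, because $Z_t\perp S_t$ and $\langle Z_t,X_\star\rangle=1$ for every $t$. This proves (11).

The bounds on $\|u_\star\|$ and $\|v_\star\|$ are standard. Doob's inequality for $\exp(\|B(s)\|^2/(4h))$ gives
$$\mathbb P\Big(\sup_{s\le h}\|B(s)\|>3\sqrt{mh}\Big)\le2^{m/2}e^{-9m/4}\le e^{-m}. \tag{18}$$
Take a union bound over $h=1,4,16,\dots$. Outside probability $Ce^{-m/2}$, we have $\|B(s)\|\le6\sqrt{ms}$ for all $s\in[1/4,\ell^{-2}]$. With (11), this gives the first bound in (12).

For the second, let $Z=e_iv_\star^\top$, and apply (17) and (18) to $Z_t=P_{\tilde S_t}Z$. Outside probability $e^{-m}$, this gives $\|Q_t\mathcal A(P_{\tilde S_t}Z)\|\le3\|v_\star\|$. The operator $P_{\tilde S_t}-P_t$ projects onto the line through $P_t^\perp X_\star$. Hence
$$\|Q_t\mathcal A(P_tZ)\|\le(3+\|\rho_t\|/\nu_t)\|v_\star\|\le10 .$$
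A union bound over $i$ finishes the proof. ∎

### A.3 Proof of Lemma 5

Condition on $(v_\star,H_t)$. Put $Lx=P_t^\perp(xv_\star^\top)$ and $Kx=Q_t\mathcal A(P_t(xv_\star^\top))$. By Lemma 4, it suffices to treat the case $\|L\|_F^2+\|K\|_F^2\le102n$ and to bound the conditional probability of $E\cap\Gamma$, where
$$\Gamma=\{u\in U_t:\ \|Lu\|\ge\ell,\ \|Q_ty-Ku\|\le6\|Lu\|\}.$$
By Lemma 3, the conditional density $\pi$ of $u_\star$ satisfies
$$-\log\pi(u)=\tfrac n2\|u\|^2+\psi(Lu,Q_ty-Ku)+\text{const},\qquad\psi(a,b)=m'\log\|a\|+\frac{m\|b\|^2}{2\|a\|^2},$$
where $m'=\operatorname{rank}Q_t\le m$. On the region $\|b\|\le13\|a\|$, the Hessian of $\psi$ has operator norm at most $Cm/\|a\|^2$.

Let $\xi=\sigma g$, with $g$ standard Gaussian on the direction space of $U_t$. By Markov's inequality, the event
$$\|\xi\|^2+\|L\xi\|^2+\|K\xi\|^2\le206\sigma^2n$$
has probability at least $1/2$. For small $c_1$, its right side is at most $\ell^2/4$. On this event, for $u\in\Gamma$, the Hessian bound applies along the segment from $u-\xi$ to $u+\xi$, with $\|a\|\ge\ell/2$. Therefore
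$$\frac{\pi(u+\xi)+\pi(u-\xi)}2\ge\sqrt{\pi(u+\xi)\pi(u-\xi)}\ge e^{-Cm\sigma^2n/\ell^2}\pi(u)=e^{-Cc_1^2n}\pi(u).$$
Since $\xi$ is symmetric, $\pi(u)\le2e^{Cc_1^2n}\,\mathbb E\pi(u-\xi)$ on $\Gamma$. Integrating gives
$$\int_{E\cap\Gamma}\pi\le2e^{Cc_1^2n}\int_{U_t}\pi(a)\,\mathbb P(a+\xi\in E)\,da\le2e^{(Cc_1^2-\eta/500)n}.$$
It remains to choose $c_1$ with $Cc_1^2\le\eta/1000$. ∎

### A.4 Proof of Lemma 6

Let $g$ be standard Gaussian on a subspace $V$ of codimension at most $\eta n/10$.

(i) The restriction of $L$ to $V$ has at least $3\eta n$ singular values of size at least $\lambda$. By Anderson's inequality, the probability in question is largest at $a=0$. It is therefore at most $\mathbb P(\chi^2_{\lceil3\eta n\rceil}\le\eta n)\le e^{-\eta n/2}$.

(ii) Let $k=\lceil\eta n\rceil$. Let $D(u)$ be the Frobenius distance from the map $z\mapsto P_S^\perp(uz^\top)$ to the maps of rank at most $n-k$. Then $D(u)^2$ is the sum of its $k$ smallest squared singular values, and $D$ is $\sqrt n$-Lipschitz. On the set in question, $D(u)\le0.21\sqrt\eta\,\sigma n$.

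Take $N=\lfloor n/4\rfloor$ independent copies $u_i$ of $a+\sigma g$, and let $s$ be the smallest singular value of $[u_1,\dots,u_N]$. Let $K_i$ be the span of $k$ right singular vectors that realize $D(u_i)$. The map
$$J:K_1\times\dots\times K_N\to\mathbb R^{n\times n},\qquad J(z_1,\dots,z_N)=\sum_iu_iz_i^\top$$
has all singular values at least $s$. It agrees with $P_S^\perp J$ on a subspace of dimension at least $Nk-\dim S$. Hence
$$\sum_iD(u_i)^2=\|P_S^\perp J\|_F^2\ge s^2(Nk-\dim S)\ge0.4\,s^2N\eta n. \tag{19}$$

The smallest singular value of a standard Gaussian $d\times N$ matrix has mean at least $\sqrt d-\sqrt N$ [16]. Projecting the $u_i$ onto $V\cap a^\perp$, which has dimension at least $0.98n-1$, therefore gives $\mathbb Es^2\ge\sigma^2n/5$. By (19),
$$\mathbb ED(a+\sigma g)^2\ge0.08\,\eta\sigma^2n^2.$$
The Gaussian Poincaré inequality bounds the variance of $D(a+\sigma g)$ by $\sigma^2n$. So its mean is at least $0.28\sqrt\eta\,\sigma n$ for large $n$. Gaussian concentration now yields
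$$\mathbb P\big(D(a+\sigma g)\le0.21\sqrt\eta\,\sigma n\big)\le e^{-0.07^2\eta n/2}\le e^{-\eta n/500}.\qquad∎$$

## Appendix B: Proofs of the lemmas for the upper bounds

### B.1 Proof of Lemma 2

By (4) and (7),
$$\|\Delta\|_F\le\delta\|X_\star-Z\|_F\le\delta\big(\|X_\star-PX_\star\|_F+\|\Delta\|_F\big).$$
With (5), this proves the first bound. It also gives $\|X_\star-Z\|_F\le2$.

Let primes refer to $(u',v')$, and put $d=\|u-u'\|+\|v-v'\|$. The operator $P-P'$ is self-adjoint, has norm at most $d$, and takes values of rank at most $4$. By (4),
$$\Delta-\Delta'=(P-P')\mathcal E(X_\star-Z)+P'\mathcal E(Z'-Z).$$
Since $\|Z'-Z\|_F\le d+\|\Delta-\Delta'\|_F$, inequality (7) gives $\|\Delta-\Delta'\|_F\le3\delta d+\delta\|\Delta-\Delta'\|_F$. The second bound follows. ∎

### B.2 Proof of Lemma 7

Put $M=\sqrt\alpha\,\mathcal A^*(y)/\|y\|$. Since $(\mathcal A^*(y)v)_i=\langle y,\mathcal A(e_iv^\top)\rangle$, a product with $M$ costs one forward query, and so does a product with $M^\top$.

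By rotation invariance, take $X_\star=e_1e_1^\top$. Given $y$, we have $M_{11}=\sqrt\alpha\|y\|$, and the other entries of $M$ are independent $\mathcal N(0,1/n)$. Let $\kappa=n^{-1/4}$. Each estimate on $M$ below holds with probability $1-o(1)$, uniformly in $m\ge Cn$.

The standard bound on the norm of a Gaussian matrix [16] gives $\sigma_2(M)\le2+\kappa$ and $\|M-M_{11}X_\star\|_{\rm op}\le3$. In particular, the top right singular vector $v_1$ of $M$ makes an angle $O(\alpha^{-1/2})$ with the line through $v_\star$.

To bound $\sigma_1(M)$, apply Householder bidiagonalization as in [17], beginning with the first row. The result is a lower bidiagonal matrix whose first entry is the norm of that row, namely $\sqrt{\alpha+1}\,(1+O(\kappa))$. Its entries in positions $(i+1,i)$ and $(i+1,i+1)$ are distributed as $\chi_{n-i}/\sqrt n$. They all equal $1+O(\kappa)$ for $i\le\lceil\log n\rceil$. Testing on the vector $(1,\alpha^{-1},\alpha^{-2},\dots)$, truncated at that index, gives
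$$\sigma_1(M)^2\ge(1-O(\kappa))\big[(\alpha+1)(1-\alpha^{-2})+(1+\alpha^{-1})^2\big]=(1-O(\kappa))(\alpha+2+\alpha^{-1}).$$
Thus $\sigma_1(M)/(2+\kappa)\ge\cosh(\frac12\log\alpha-O(\kappa))$.

Let $k$ be the least integer with $\alpha^k\ge4000\sqrt n$, so that $2k\le T_1+C$. Write the Chebyshev polynomial of degree $2k$ as $q(x^2)$. For a uniform unit vector $g$, compute
$$w\propto q\big(M^\top M/(2+\kappa)^2\big)g$$
with $2k$ queries. This multiplies the $v_1$-component of $g$ by at least $\frac12\alpha^ke^{-O(k\kappa)}\ge\alpha^k/4$, and the other components by at most $1$ in absolute value.

With probability at least $0.98$, $|\langle g,v_1\rangle|\ge1/(100\sqrt n)$. Then $\tan\angle(w,v_1)\le1/10$, and the lemma follows. ∎

### B.3 Proof of Lemma 8

Write $X_0=u_0v_0^\top$ with $\|u_0\|=1$. For $\zeta=(x,v)\in u_0^\perp\times\mathbb R^n$, let $\Phi(\zeta)=(u_0+x)v^\top$. Put $\zeta_0=(0,v_0)$. Then $X_\star=\Phi(\zeta_\star)$ for some $\zeta_\star$ with $\|\zeta_\star-\zeta_0\|\le5\delta$. All singular values of $D\Phi(\zeta_0)$ are at least $1/2$.

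Choose orthonormal bases of the two factors of the parameter space. Since $j\omega>2$ and $n$ is large, their union splits into $j$ groups of size at most $\lfloor\omega n\rfloor-1$. Use $j$ queries to evaluate $\mathcal A(D\Phi(\zeta_0)e)$ for all basis vectors $e$.

At step $t$, use one query to evaluate $\mathcal A$ on $\Phi(\zeta_t)$ and on $D\Phi(\zeta_t)e$ for $e$ in group $t\bmod j$. Let $J_t$ be the linear map that sends each basis vector to its most recently queried derivative. Set
$$\zeta_{t+1}=\zeta_t+\operatorname*{argmin}_h\|y-\mathcal A(\Phi(\zeta_t))-\mathcal A(J_th)\| .$$

Put $r_t=\|\zeta_t-\zeta_\star\|$, with $r_t=r_0$ for $t<0$, and let $\bar r_t=\max_{t-j<s\le t}r_s$. Since $\Phi$ is quadratic, $\|J_t-D\Phi(\zeta_t)\|_{\rm op}\le C\bar r_t$. While $\bar r_t\le r_0$, the map $J_t$ therefore has singular values at least $1/4$. Its values have rank at most $2j$. Moreover, the matrix
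$$X_\star-\Phi(\zeta_t)-J_t(\zeta_\star-\zeta_t)$$
has rank at most $2j+2$ and Frobenius norm at most $Cr_t\bar r_t$. The RIP now gives $r_{t+1}\le C'r_t\bar r_t$ for a constant $C'\ge1$.

For large $\alpha$ we have $C'r_0\le\alpha^{-1/4}$, so the errors are nonincreasing and $\bar r_t=r_{t-j+1}$. Induction gives $C'r_t\le\alpha^{-\varphi_j^t/4}$. The factors of $\Phi(\zeta_t)$ form angles of sine $O(r_t)$ with $u_\star$ and $v_\star$, which proves the lemma. ∎
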